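# Superlinear convergence of a projected gradient trust-region method with adjoint subspace updates under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projected gradient trust-region algorithm is given for continuously differentiable equations with a closed convex constraint in Hilbert spaces. Its model is built from an initial operator and, on average, at most three products with the adjoint of the Jacobian per iteration. Every accumulation point is stationary. Near a solution where a local error bound holds, convergence is Q-superlinear if the initial operator differs from the Jacobian by a compact operator, which is no restriction in finite dimensions. If the Jacobian is Hölder continuous and the singular values of this difference are bounded by a null sequence of at most geometric decay, the number of function evaluations is asymptotically optimal for that class among deterministic methods. If the Jacobian is Lipschitz continuous and the difference has finite rank, a variant has R-order above one, with a bound depending only on that rank.

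**Keywords:** Nonlinear equation, convex constraint, trust region method, projected gradient, local error bound, adjoint update.

## §1 Introduction

We study the system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega$ is a nonempty closed convex subset of a real Hilbert space $\mathbb X$, and $F$ is a continuously differentiable map from an open set containing $\Omega$ into a real Hilbert space $\mathbb Y$. The case $\mathbb X=\mathbb Y=\mathbb R^n$ is included. The solution set is denoted by $X^*$.

The constrained Levenberg-Marquardt method takes its step from

$$\min\ \|F(x_k)+H_kd\|^2+\mu_k\|d\|^2\qquad\text{s.t. }x_k+d\in\Omega . \tag{2}$$

Yamashita and Fukushima [18] showed, without constraints, that a local error bound can replace nonsingularity of the Jacobian. Kanzow, Yamashita and Fukushima [10] extended this to (2). Jia and Zhu [9] combined (2) with projected gradient, trust region and line search techniques. Their main result [9, Theorem 4.1] gives local Q-order 1.5 under a local error bound, a quadratic bound on the linearization error, and the condition

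$$\|(H_k-F'(x_k))(x-x_k)\|\le c\|x-x_k\|^2\quad\text{for all }x\in\Omega\text{ near the solution}. \tag{3}$$

Order two is known for exact Jacobians, also with inexact subproblems [1] and with $\mu_k$ proportional to $\|F(x_k)\|$ [13]. See [5] for a survey.

Condition (3) leaves no room for approximation. Replacing $x$ by $x_k+t(x-x_k)$ and letting $t\downarrow0$ shows that $H_k=F'(x_k)$ on all feasible directions. Recent work of Lee and Wright [11] on degenerate generalized equations also requires the error in the Jacobian to vanish in operator norm. They allow uniformly continuous Jacobians if the damping decays slowly enough, and show that the Dennis-Moré condition does not suffice for their scheme. The method of Charisopoulos and Davis [2] needs no Jacobian and works under an error bound, but a superlinear step takes up to $n$ subgradient evaluations.

Quasi-Newton methods avoid these costs, but their theory rests on regularity. At nonsingular solutions of unconstrained systems, Broyden's method is superlinear for small compact initial errors [7] and has the explicit rate $(C/\sqrt k)^k$ [12]. Adjoint Broyden methods are superlinear at such solutions too [16], with optimal R-order in $\mathbb R^n$ [8]. With convex constraints, a Broyden-type method converges linearly under metric regularity and a good initial matrix [3].

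We remove both (3) and the quadratic bound from the theorem of Jia and Zhu. Our algorithm accesses $F'$ only through adjoint products $F'(y)^*u$, each of which costs about as much as one gradient of $\frac12\|F\|^2$. Suppose that a local error bound holds at a solution, that some iterate comes close enough to it, and that $F'(x)-H_0$ is compact at nearby solutions. The last condition holds for every $H_0$ in finite dimensions. We prove the following.

- The iterates converge Q-superlinearly to a solution $\bar x$, with $F$ only continuously differentiable. Eventually each iteration uses one value of $F$ and, on average, at most three adjoint products (Theorem 4.1).
- Let $F'$ be Hölder continuous, and let the singular values of $F'(\bar x)-H_0$ be bounded by a nonincreasing null sequence $s_j$ of at most geometric decay. Then the residual $s_1\cdots s_N$ is reached within $(1+o(1))N$ evaluations of $F$. No deterministic method using values and adjoint products improves the leading constant on this class (Theorems 4.3 and 4.4).
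- Let $F'$ be Lipschitz continuous and let $F'(\bar x)-H_0$ have finite rank $m$. Then a variant has R-order at least $(N+1)^{1/(2m+N)}$ for every $N\ge1$, whatever the dimensions (Theorem 4.5).

To our knowledge, no method of this cost per iteration was known to be Q-superlinear for (1) under an error bound alone. We do not claim Q-order 1.5 in this generality. With exact Lipschitz Jacobians the same scheme is Q-quadratic (Remark 4.1).

Several ingredients are borrowed. The projected gradient safeguard follows [10], and radii tied to the residual appear in [4]. Adjoint corrections come from [16], orthogonalized update directions from [6], and frozen Jacobians from [17]. Products of singular values govern GMRES for linear equations [14], and our lower bound uses a resisting oracle [15].

The main new step is Lemma 4.2. With constraints or a singular model, the model can be exact along the step and still leave a large residual. The lemma shows that the model residual then exposes an adjoint error of fixed size, and compactness allows this only finitely often.

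Section 2 states the algorithm, Section 3 proves global convergence, and Section 4 contains the local results.

## §2 Algorithm

Let $B_\delta(x)$ be the closed ball with center $x$ and radius $\delta$. For vectors $a,b$, the operator $x\mapsto\langle b,x\rangle a$ is written $ab^*$.

**Definition 2.1.** A *local error bound* holds at $x^*\in X^*$ if there are $\delta,\tau>0$ with $\tau\operatorname{dist}(x,X^*)\le\|F(x)\|$ for all $x\in B_\delta(x^*)\cap\Omega$.

Let $P_\Omega$ be the projection onto $\Omega$, and put

$$f(x)=\tfrac12\|F(x)\|^2,\qquad g(x)=\nabla f(x)=F'(x)^*F(x),\qquad h(x)=P_\Omega(x-g(x))-x .$$

A point $x\in\Omega$ is *stationary* if $h(x)=0$. The next lemma collects standard properties of the projection.

**Lemma 2.1.** *The map $h$ is continuous on $\Omega$. For $x\in\Omega$, the vector $h(x)$ minimizes $\langle g(x),d\rangle+\frac12\|d\|^2$ over $d\in\Omega-x$, and*

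$$\|h(x)\|\le\|g(x)\|,\qquad\langle g(x),h(x)\rangle\le-\|h(x)\|^2. \tag{4}$$

Write $F_k=F(x_k)$. The algorithm keeps a finite-dimensional subspace $U_k\subset\mathbb Y$, with orthogonal projector $\Pi_k$, and an earlier iterate $y_k$. Its model operator is

$$H_k=(I-\Pi_k)H_0+\Pi_kF'(y_k). \tag{5}$$

This operator is determined by $H_0$ and the products $F'(y_k)^*u$ for $u$ in a basis of $U_k$. The trust region is

$$C_k=\{d\mid x_k+d\in\Omega,\ \|d\|\le\Delta_k\},\qquad\Delta_k=\min\{\gamma_k\|F_k\|,\ \|F_k\|^{1/2}\}. \tag{6}$$

We minimize $\|F_k+H_kd\|$ approximately over $C_k$. A step $d_k\in C_k$, with model residual $r_k=F_k+H_kd_k$, is *admissible* if $\|r_k\|\le\|F_k\|^2$ or

$$\langle r_k,H_k(d-d_k)\rangle\ge-\frac{\|r_k\|}{2\gamma_k}\|d-d_k\|\qquad\text{for all }d\in C_k. \tag{7}$$

**Initialization step**

Choose $\beta,\eta\in(0,1)$, $\gamma_0>0$, $\kappa\ge0$, $x_0\in\Omega$ and a bounded linear operator $H_0:\mathbb X\to\mathbb Y$. Set $U_0=\{0\}$, $y_0=x_0$, $t=1$ and $k=0$.

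**Main step**

1. If $F_k=0$, stop.

2. Find an admissible step $d_k$. Put $z_k=x_k+d_k$ and $w_k=F(z_k)-r_k$.

3. If $\|F(z_k)\|\le\eta\|F_k\|$, *accept* the step and set $x_{k+1}=z_k$. Otherwise compute $h_k=h(x_k)$, and stop if $h_k=0$. If $h_k\ne0$, set $x_{k+1}=x_k+\alpha_kh_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
$$f(x_k+\alpha h_k)\le f(x_k)+\beta\alpha\langle g(x_k),h_k\rangle. \tag{8}$$

4. Call the iteration *regular* if
$$\|r_k\|\le\max\{2\|w_k\|,\|F_k\|^2\}, \tag{9}$$
and *exceptional* otherwise. Let $q_k$ be the normalization of $(I-\Pi_k)w_k$ in the regular case and of $(I-\Pi_k)r_k$ in the exceptional case. Set $q_k=0$ if that vector vanishes. Put
$$v_k=(F'(y_k)-H_0)^*q_k,\qquad V_k=U_k+\operatorname{span}\{q_k\}.$$

5. If the iteration is exceptional and $\|v_k\|\le1/\gamma_k$, set $\gamma_{k+1}=2\gamma_k$. Otherwise set $\gamma_{k+1}=\gamma_k$.

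6. If $k+1<t$, set $y_{k+1}=y_k$ and $U_{k+1}=V_k$, so that $H_{k+1}=H_k+q_kv_k^*$. If $k+1=t$, *renew* the model as follows.
   - Set $y_{k+1}=x_{k+1}$ and compute $T=\Pi_{V_k}(F'(y_{k+1})-H_0)$, where $\Pi_{V_k}$ is the orthogonal projector onto $V_k$.
   - Let $U_{k+1}$ be spanned by the eigenvectors of $TT^*|_{V_k}$ with eigenvalues at least $\lambda_{k+1}^2$, where $\lambda_j=\kappa j\|F_j\|$.
   - Set $t=k+2+\dim U_{k+1}$.

7. Set $k\leftarrow k+1$ and return to step 1.

The index $0$ and the successive values of $t$ are called *renewal indices*.

**Remark 2.1.** The basic method has $\kappa=0$ and discards no direction. The variant $\kappa>0$ is needed only for Theorem 4.5. No constant of the problem enters the algorithm. We count values of $F$ and adjoint products, but not the work of solving the convex subproblem, which needs neither.

## §3 Global convergence analysis

No error bound and no condition on $H_0$ are used in this section.

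**Lemma 3.1.**

(1) *The algorithm is well defined, $x_k\in\Omega$, and $\|F_k\|$ is nonincreasing.*

(2) *$\dim U_k\le k$, and $y_k=x_l$ for some $l$ with $k/2\le l\le k$.*

(3) *Steps 4 and 6 use at most $3k$ adjoint products in the first $k$ iterations.*

*Proof.* The set $C_k$ is nonempty, bounded, closed and convex. Hence $\|F_k+H_kd\|$ has a minimizer on it, and this minimizer satisfies (7). By (4), a nonzero $h_k$ is a feasible descent direction, so the line search terminates. This proves (1).

Each iteration adds at most one dimension, so $\dim U_k\le k$. If $l$ is the last renewal index not exceeding $k$, then $k\le l+\dim U_l\le2l$. This proves (2).

The cycle starting at a renewal index $l$ has $\ell=1+\dim U_l$ iterations, each with one product in step 4. The renewal that ends it needs at most $\dim U_l+\ell<2\ell$ products. This proves (3). □

**Theorem 3.1.** *Either the algorithm stops at a stationary point, or every accumulation point of $\{x_k\}$ in the norm topology is stationary. If infinitely many steps are accepted, then $F_k\to0$.*

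*Proof.* The claim about termination is clear. Infinitely many accepted steps give $F_k\to0$ by monotonicity, and then every accumulation point is a solution.

Suppose that only finitely many steps are accepted and that an accumulation point $x'$ has $h(x')\ne0$. Put $c=-\langle g(x'),h(x')\rangle>0$. By continuity there are a neighborhood $W$ of $x'$ and $\alpha'\in(0,1]$ such that

$$\langle g(x+\alpha h(x)),h(x)\rangle\le\beta\langle g(x),h(x)\rangle\le-\beta c/2$$

for $x\in W\cap\Omega$ and $0\le\alpha\le\alpha'$. Integration shows that (8) holds for all $\alpha\le\alpha'$ when $x_k\in W$. Thus $f$ decreases by at least $\alpha'\beta c/4$ infinitely often, which is impossible. □

## §4 Properties of the local convergence

Fix a solution $x^*$, and write $\mathcal B=B_\delta(x^*)\cap\Omega$.

**Assumption 1.** A local error bound holds at $x^*$, with constants $\delta$ and $\tau$.

**Assumption 2.** The operator $F'(x)-H_0$ is compact for every $x\in X^*\cap\mathcal B$.

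Assumption 2 is automatic if $\mathbb X$ or $\mathbb Y$ is finite-dimensional. The next assumption is used only where it is stated.

**Assumption 3.** There are $L>0$ and $\nu\in(0,1]$ with $\|F'(x)-F'(x')\|\le L\|x-x'\|^\nu$ for $x,x'\in\mathcal B$.

After decreasing $\tau$, we may suppose that $\tau\le1$ and that each $x\in\mathcal B$ has a solution $\hat x\in X^*$ with

$$\tau\|\hat x-x\|\le\|F(x)\|. \tag{10}$$

Put $M=\|F'(x^*)\|+1$. After decreasing $\delta$, continuity of $F'$ gives

$$\|F'(x)\|\le M,\qquad\|F'(x)-F'(x')\|\le\zeta:=\frac{(1-\beta)\tau^2}{16M}\le\frac\tau{12}\qquad(x,x'\in\mathcal B). \tag{11}$$

On $\mathcal B$ we then have $\|F(x)\|\le M\|x-x^*\|$ and $\|\hat x-x^*\|\le(1+M/\tau)\|x-x^*\|$. So there is $\delta_1\in(0,\delta]$ such that every $x\in B_{\delta_1}(x^*)\cap\Omega$ has two properties:

- $\|F(x)\|\le\min\{M^{-2},\tau^2/4\}$;
- every $z\in\Omega$ with $\|z-x\|\le\|F(x)\|^{1/2}$ satisfies $z\in\mathcal B$ and $\hat z\in\mathcal B$.

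**Lemma 4.1.** *Let Assumption 1 hold. There are $\theta\in(0,1)$ and $\delta_2\in(0,\delta_1]$, independent of $H_0$, $\gamma_0$ and $\kappa$, with the following property. If $x_j\in B_{\delta_2}(x^*)$, then for $k\ge j$ the iterates stay in $B_{\delta_1}(x^*)$ and $\|F_{k+1}\|\le\theta\|F_k\|$. The algorithm either stops at a solution or converges to a solution $\bar x\in\mathcal B$.*

*Proof.* Let $x\in B_{\delta_1}(x^*)\cap\Omega$ with $F(x)\ne0$, and abbreviate $g=g(x)$, $h=h(x)$ and $e=\hat x-x$. By (10) and (11), $\|F(x)+F'(x)e\|\le\|F(x)\|/12$, so $\langle g,e\rangle\le-\frac12\|F(x)\|^2$. Comparing $h$ with $\frac12\tau^2e$ in Lemma 2.1 gives

$$\langle g,h\rangle\le-\frac{\tau^2}{4}\|F(x)\|^2+\frac{\tau^4}{8}\|e\|^2\le-\frac{\tau^2}8\|F(x)\|^2. \tag{12}$$

In particular $h\ne0$. Also $\|h\|\le M\|F(x)\|\le\|F(x)\|^{1/2}$, so the segment $[x,x+h]$ lies in $\mathcal B$.

For $0\le\alpha'\le\alpha\le1$, (11) yields $\|g(x+\alpha'h)-g\|\le(M^3\alpha+\zeta)\|F(x)\|$. Therefore

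$$f(x+\alpha h)-f(x)-\alpha\langle g,h\rangle\le\alpha(M^4\alpha+M\zeta)\|F(x)\|^2 .$$

By (12), the test (8) holds for all $\alpha\le\bar\alpha:=(1-\beta)\tau^2/(16M^4)$. The line search thus returns $\alpha_k\ge\bar\alpha/2$.

Hence every iteration starting in $B_{\delta_1}(x^*)$, accepted or not, satisfies

$$\|F_{k+1}\|\le\theta\|F_k\|,\qquad\|x_{k+1}-x_k\|\le\|F_k\|^{1/2},$$

with $\theta=\max\{\eta,(1-\beta\bar\alpha\tau^2/8)^{1/2}\}$. Choose $\delta_2$ with $\delta_2+(M\delta_2)^{1/2}/(1-\theta^{1/2})\le\delta_1$. By induction the iterates stay in $B_{\delta_1}(x^*)$ and the step lengths are summable. □

In Lemmas 4.2 to 4.4 we suppose that Assumption 1 holds, that the sequence is infinite, and that some $x_j$ lies in $B_{\delta_2}(x^*)$. Fix a renewal index $k_0\ge j$. Then $x_k,y_k\in B_{\delta_1}(x^*)$ for all $k\ge k_0$.

**Lemma 4.2.** *If iteration $k\ge k_0$ is exceptional and $\gamma_k>24/\tau$, then*

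$$\|v_k\|\ge\frac\tau{12}-\frac1{\gamma_k}>\frac1{\gamma_k}.$$

*Consequently $\gamma_k\le\bar\gamma:=\max\{\gamma_{k_0},48/\tau\}$ for all $k$.*

*Proof.* Put $u=r_k/\|r_k\|$ and $\xi=\tau/12+\|v_k\|$. By (5), $F'(y_k)-H_k=(I-\Pi_k)(F'(y_k)-H_0)$. Since $(I-\Pi_k)u$ is a multiple of $q_k$ of norm at most one,

$$\|(F'(y_k)-H_k)^*u\|\le\|v_k\|.$$

For $a\in\{x_k,z_k\}$, (11) gives $\|F(a)+F'(y_k)(\hat a-a)\|\le\frac\tau{12}\|\hat a-a\|$. Hence

$$\langle u,H_k(\hat a-a)\rangle\le-\langle u,F(a)\rangle+\xi\|\hat a-a\|. \tag{13}$$

Let $e=\hat x_k-x_k$. Since $\gamma_k>2/\tau$ and $\|F_k\|\le\tau^2/4$, we have $\|e\|\le\|F_k\|/\tau\le\Delta_k/2$. So (13) with $a=x_k$ gives

$$\langle u,H_k(e-d_k)\rangle\le-\|r_k\|+\xi\|e\|\le\xi\Delta_k/2. \tag{14}$$

Let $e'=\hat z_k-z_k$. As the iteration is exceptional, $\|w_k\|<\|r_k\|/2$. Thus $F(z_k)=r_k+w_k\ne0$, so $e'\ne0$, and

$$\langle u,F(z_k)\rangle\ge\|r_k\|-\|w_k\|\ge\tfrac13(\|r_k\|+\|w_k\|)\ge\tfrac13\|F(z_k)\|\ge\tfrac\tau3\|e'\|.$$

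Now (13) with $a=z_k$ gives

$$\langle u,H_ke'\rangle\le(\xi-\tau/3)\|e'\|. \tag{15}$$

The step $d_k+e'$ may leave the trust region, so we mix it with $e$. Choose $\alpha\in(0,1)$ such that $(1-\alpha)\|e'\|=\alpha\Delta_k/2$, and call this common value $\ell$. Put $d=(1-\alpha)(d_k+e')+\alpha e$. Then $x_k+d=(1-\alpha)\hat z_k+\alpha\hat x_k\in\Omega$, and

$$\|d\|\le(1-\alpha)\Delta_k+2\ell=\Delta_k,\qquad\|d-d_k\|\le\ell+\tfrac32\alpha\Delta_k=4\ell .$$

Thus $d\in C_k$. Since $\|r_k\|>\|F_k\|^2$, inequality (7) holds. Together with (14) and (15) it gives

$$-\frac{2\ell}{\gamma_k}\le\langle u,H_k(d-d_k)\rangle\le\ell(\xi-\tau/3)+\ell\xi .$$

So $\xi\ge\tau/6-1/\gamma_k$, which is the first claim. By step 5, for $k\ge k_0$ the parameter $\gamma_k$ can be doubled only while $\gamma_k\le24/\tau$. □

For $k\ge k_0$ we now have $\|d_k\|\le\bar\gamma\|F_k\|$ and $\|x_{k+1}-x_k\|\le\max\{\bar\gamma,M\}\|F_k\|$. Summing, with $c_0=2\max\{\bar\gamma,M\}/(1-\theta)$, we obtain

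$$M^{-1}\|F_k\|\le\|x_k-\bar x\|\le c_0\|F_k\|,\qquad\|z_k-\bar x\|\le c_0\|F_k\|. \tag{16}$$

Let $\omega_k$ be the supremum of $\|F'(x)-F'(x')\|$ over all $x,x'\in\mathcal B$ within distance $c_0\|F(y_k)\|$ of $\bar x$. This convex set contains $\bar x$, $x_k$, $y_k$ and $z_k$. The sequence $\omega_k$ is nonincreasing, and it tends to zero by Lemma 3.1(2) and the continuity of $F'$. Under Assumption 3,

$$\omega_k\le L(2c_0\|F(y_k)\|)^\nu. \tag{17}$$

Define

$$G=F'(\bar x)-H_0,\qquad E_k=(I-\Pi_k)G,$$

and let $Q_k$ be the orthogonal projector onto the orthogonal complement of $U_{k+1}$ in $V_k$. Then $\Pi_{k+1}=\Pi_k+q_kq_k^*-Q_k$, so

$$E_{k+1}=(I-q_kq_k^*)E_k+Q_kG,\qquad\|Q_kG\|\le\lambda_{k+1}+\omega_{k+1}. \tag{18}$$

The bound holds because $\|Q_k(F'(y_{k+1})-H_0)\|\le\lambda_{k+1}$ by step 6. If $\kappa=0$, then $Q_k=0$.

**Lemma 4.3.** *Let iteration $k\ge k_0$ be regular. Then $d_k\ne0$. Put $a_k=d_k/\|d_k\|$ and $p_k=\|(I-\Pi_k)w_k\|/\|d_k\|$. There is a vector $n_k$ with $\|n_k\|\le\omega_k$ and*

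$$E_ka_k+n_k=p_kq_k. \tag{19}$$

*Moreover, $p_k\le\|G^*q_k\|+\omega_k$ and*

$$\|F(z_k)\|\le3\bar\gamma\,(p_k+\omega_k+\|F_k\|)\,\|F_k\|. \tag{20}$$

*Proof.* If $d_k=0$, then $w_k=0$ and $r_k=F_k$, which violates (9) because $0<\|F_k\|<1$.

Let $J=\int_0^1F'(x_k+\alpha d_k)\,d\alpha$, so that $w_k=(J-H_k)d_k$. By (5),

$$(I-\Pi_k)w_k=E_kd_k+(I-\Pi_k)(J-F'(\bar x))d_k,\qquad\Pi_kw_k=\Pi_k(J-F'(y_k))d_k .$$

The first identity gives (19). Taking its inner product with $q_k$ gives the bound on $p_k$, which is trivial if $q_k=0$. The second identity gives $\|w_k\|\le(p_k+\omega_k)\|d_k\|$. Finally, (9) implies $\|F(z_k)\|\le3\|w_k\|+\|F_k\|^2$, and (20) follows. □

The next proof uses the finite-rank approximation familiar from Broyden's method in Hilbert space [7].

**Lemma 4.4.** *Let Assumption 2 hold, and suppose that $\kappa=0$ or that Assumption 3 holds. Then $G^*q_k\to0$ and $v_k\to0$.*

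*Proof.* The series $\sum_k\|Q_kG\|$ converges. This is trivial for $\kappa=0$. Under Assumption 3 it follows from (17), (18) and Lemmas 3.1(2) and 4.1.

Given $\varepsilon>0$, choose $K\ge k_0$ with $\sum_{k\ge K}\|Q_kG\|<\varepsilon$, and a finite-rank operator $T_K$ with $\|E_K-T_K\|<\varepsilon$. Put $T_{k+1}=(I-q_kq_k^*)T_k$. By (18), $\|E_k-T_k\|<2\varepsilon$ for all $k\ge K$. The Hilbert-Schmidt norms satisfy

$$\|T_{k+1}\|_{\rm HS}^2=\|T_k\|_{\rm HS}^2-\|T_k^*q_k\|^2,$$

so $T_k^*q_k\to0$. Since $G^*q_k=E_k^*q_k$, we get $\limsup\|G^*q_k\|\le2\varepsilon$. Finally, $\|v_k-G^*q_k\|\le\omega_k$. □

We can now prove the main result.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and suppose that $\kappa=0$ or that Assumption 3 holds. Suppose that some iterate lies in $B_{\delta_2}(x^*)$, as happens when $x^*$ is an accumulation point. Then the algorithm either stops at a solution, or converges to a solution $\bar x$ with*

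$$\lim_{k\to\infty}\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}=\lim_{k\to\infty}\frac{\|F_{k+1}\|}{\|F_k\|}=0 .$$

*All but finitely many iterations are regular and accepted. The first $k$ iterations use $k+O(1)$ values of $F$ and at most $3k+O(1)$ adjoint products.*

*Proof.* By Lemma 4.1 we may suppose that the sequence is infinite and converges to $\bar x$. By Lemma 4.2, $\gamma_k$ is doubled finitely often. Every other exceptional iteration has $\|v_k\|>1/\bar\gamma$, and by Lemma 4.4 there are finitely many of these. So all late iterations are regular.

Lemmas 4.3 and 4.4 then give $\|F(z_k)\|/\|F_k\|\to0$, so all late steps are accepted. The limit for $x_k$ follows from (16), and the counts follow from Lemma 3.1(3). □

**Remark 4.1.** If the Jacobian is available, one may take $U_k=\mathbb Y$ and $y_k=x_k$ throughout, in place of step 6. Then $H_k=F'(x_k)$, $v_k=0$ and $p_k=0$. Lemmas 4.1 to 4.3 are unchanged, and every exceptional iteration doubles $\gamma_k$. So (20) gives Q-superlinear convergence under Assumption 1 alone. With (17) it gives Q-order $1+\nu$ under Assumption 3. For $\nu=1$ this is the known quadratic order, compared with 1.5 in [9].

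We turn to the speed of convergence. For a compact operator $E$, let $\sigma_1(E)\ge\sigma_2(E)\ge\cdots$ be its singular values, continued by zeros. Put $\pi_N(E)=\sigma_1(E)\cdots\sigma_N(E)$ and $\pi_0(E)=1$. For $\varepsilon>0$ define

$$D_\varepsilon(E)=\prod_{j\ge1}\max\{1,\sigma_j(E)/\varepsilon\}=\max_{N\ge0}\varepsilon^{-N}\pi_N(E).$$

**Lemma 4.5.** *Let $E$ be compact.*

(1) *$D_\varepsilon(\Pi E)\le D_\varepsilon(E)$ for every orthogonal projector $\Pi$.*

(2) *If $R$ has rank at most $m$ and $\|R\|\le\varepsilon$, then $D_\varepsilon(E+R)\le2^mD_\varepsilon(E)$.*

(3) *If $Ea=pq$ with unit vectors $a,q$ and $p>0$, then $p\,D_\varepsilon((I-qq^*)E)\le\varepsilon D_\varepsilon(E)$.*

*Proof.* Part (1) follows from $\sigma_j(\Pi E)\le\sigma_j(E)$. For the other parts we use the standard fact that $\pi_N(E)$ is the maximum of the volume $\|Eb_1\wedge\dots\wedge Eb_N\|$ over orthonormal systems $b_1,\dots,b_N$. This volume depends only on the span of the system.

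For (2), the singular value decomposition of $R$ reduces the claim to $m=1$. The span of any orthonormal system then has an orthonormal basis with $Rb_2=\dots=Rb_N=0$. The triangle inequality in the first factor gives $\pi_N(E+R)\le\pi_N(E)+\varepsilon\pi_{N-1}(E)$, and (2) follows.

For (3), put $E'=(I-qq^*)E$ and suppose that $\pi_N(E')>0$. Since $E'a=0$, the first $N$ right singular vectors $b_1,\dots,b_N$ of $E'$ are orthogonal to $a$. Hence

$$\pi_{N+1}(E)\ge\|Ea\wedge Eb_1\wedge\dots\wedge Eb_N\|=p\,\pi_N(E').$$

Multiply by $\varepsilon^{-N}$ and maximize over $N$. □

In Theorems 4.2, 4.3 and 4.5 the sequence $\{x_k\}$ is supposed infinite.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, put $\varepsilon_k=\omega_k+(1+\kappa k)\|F_k\|$. There is $k_1$ such that for all $k\ge k_1$ and $N\ge1$,*

$$\|F_{k+N}\|\le2^{\dim U_k}(30\bar\gamma)^N\,\|F_k\|\prod_{j=1}^N\max\{\sigma_j(G),\varepsilon_k\}. \tag{21}$$

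*Proof.* Choose $k_1\ge\max\{k_0,1\}$ such that every iteration $i\ge k_1$ is regular and accepted, with $\rho_i:=\|F_{i+1}\|/\|F_i\|\le\frac12$. Then $\varepsilon_i$ is nonincreasing for $i\ge k_1$.

Fix $k\ge k_1$ and $\varepsilon\ge\varepsilon_k$, and write $D=D_\varepsilon$. Let $i\ge k$ and $E_i'=(I-q_iq_i^*)E_i$. Suppose first that $p_i>0$, and put $\tilde E=E_i+n_ia_i^*$. Then $\tilde Ea_i=p_iq_i$ by (19). Both $\tilde E-E_i$ and $(I-q_iq_i^*)\tilde E-E_i'$ have rank at most one and norm at most $\varepsilon$. Lemma 4.5 gives

$$p_iD(E_i')\le2p_iD((I-q_iq_i^*)\tilde E)\le2\varepsilon D(\tilde E)\le4\varepsilon D(E_i).$$

The outer inequality also holds if $p_i=0$.

By (20), $\rho_i\le3\bar\gamma(p_i+\varepsilon)$. Since $D(E_i')\le D(E_i)$, we obtain $\rho_iD(E_i')\le15\bar\gamma\varepsilon D(E_i)$. By (18), $\|Q_iG\|\le\varepsilon$. With $m_i=\operatorname{rank}Q_i$, Lemma 4.5(2) therefore gives

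$$\rho_iD(E_{i+1})\le15\bar\gamma\,2^{m_i}\varepsilon D(E_i).$$

Multiply these inequalities for $i=k,\dots,k+N-1$. Counting dimensions gives $\sum m_i\le\dim U_k+N$. Also $D(E_{k+N})\ge1$ and $D(E_k)\le D(G)$. Thus

$$\|F_{k+N}\|\le2^{\dim U_k}(30\bar\gamma)^N\varepsilon^ND_\varepsilon(G)\|F_k\|.$$

For $\varepsilon=\max\{\sigma_N(G),\varepsilon_k\}$, the number $\varepsilon^ND_\varepsilon(G)$ equals the product in (21). □

Let $s_1\ge s_2\ge\dots>0$ tend to zero, and define

$$N_s(\varepsilon)=\min\{N\ge1\mid s_1\cdots s_N\le\varepsilon\}.$$

**Theorem 4.3.** *Let the hypotheses of Theorem 4.1 and Assumption 3 hold. Suppose that $\sigma_j(G)\le s_j$ and $s_j\ge\vartheta^j$ for all $j$ and some $\vartheta\in(0,1)$. Then, as $\varepsilon\to0$, the algorithm reaches $\|F_k\|\le\varepsilon$ within $(1+o(1))N_s(\varepsilon)$ evaluations of $F$.*

*Proof.* Theorem 4.1 gives $\|F_l\|^{1/l}\to0$. By (17) and Lemma 3.1(2), also $\varepsilon_l^{1/l}\to0$. Fix $\mu\in(0,1)$ and put $l=\lceil\mu N\rceil$. For all large $N$,

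$$\varepsilon_l\le\vartheta^{l/\mu}\le\vartheta^N\le s_N,\qquad2^l(30\bar\gamma)^N\|F_l\|\le\big(2(30\bar\gamma)^{1/\mu}\big)^l\|F_l\|\le1 .$$

Since $\dim U_l\le l$, (21) gives $\|F_{l+N}\|\le s_1\cdots s_N$. Take $N=N_s(\varepsilon)$, which tends to infinity as $\varepsilon\to0$. At most $(1+\mu)N+O(1)$ evaluations are used, and $\mu$ was arbitrary. □

For example, $s_j=cj^{-\alpha}$ with $c,\alpha>0$ gives $N_s(\varepsilon)\sim\log(1/\varepsilon)/(\alpha\log\log(1/\varepsilon))$. The next theorem shows that the count in Theorem 4.3 cannot be improved, even for affine unconstrained problems.

**Theorem 4.4.** *Let $\Omega=\mathbb X=\mathbb Y=\ell^2$, $H_0=I$, $x_0=0$ and $b\ne0$. Consider any deterministic method that is given $F(x_0)=-b$ and accesses $F$ only through values and adjoint products, with finitely many adjoint products before each evaluation. There is an affine map $F$, satisfying the error bound with $\tau=\frac12$ and having $\sigma_j(F'-H_0)\le s_j$ for all $j$, on which the method needs at least $N_s(\varepsilon)-1$ evaluations to reach a point with $\|F\|\le\varepsilon$, for all small $\varepsilon$.*

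*Proof.* Put $t_j=\min\{s_j,\frac12\}$ and $e_1=b/\|b\|$. We construct an orthonormal sequence $e_j$ and set

$$E=\sum_{j\ge1}t_je_{j+1}e_j^*,\qquad F(x)=x-Ex-b .$$

Then $\sigma_j(E)=t_j$ and $\|E\|\le\frac12$, which gives the stated properties of $F$.

Let $z_k$ denote the $k$-th point at which the method evaluates $F$. When $z_k$ is submitted, choose $e_{k+1}$ orthogonal to $e_1,\dots,e_k$, to $z_1,\dots,z_k$, and to all vectors submitted so far for adjoint products. If the method stops, complete the sequence under the same orthogonality conditions. With these choices,

$$Ez_k=\sum_{j\le k}t_j\langle e_j,z_k\rangle e_{j+1},\qquad E^*u=\sum_{j\le k}t_j\langle e_{j+1},u\rangle e_j$$

for every $u$ submitted after exactly $k\ge0$ evaluations. So each answer involves only vectors already chosen, and is consistent with the final $F$.

Put $c_j=t_j\cdots t_k$ for $j\le k$, $c_{k+1}=1$ and $y=\sum_{j\le k+1}c_je_j$. Then $(I-E^*)y=e_{k+1}$ and $\|y\|^2\le4/3$. Since $e_{k+1}\perp z_k$, we have $\langle y,F(z_k)\rangle=-\|b\|c_1$. Only finitely many $t_j$ differ from $s_j$, so

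$$\|F(z_k)\|\ge\tfrac{\sqrt3}2\|b\|\,t_1\cdots t_k\ge c\,s_1\cdots s_k$$

with $c>0$ independent of $k$. If $\|F(z_k)\|\le\varepsilon$ and $\varepsilon$ is small, then $k$ is so large that $s_{k+1}\le c$. Hence $s_1\cdots s_{k+1}\le\varepsilon$, that is, $k+1\ge N_s(\varepsilon)$. □

The vector $b$ is arbitrary, so the bound holds for starting points arbitrarily close to the solution.

When $G$ has finite rank, discarding directions keeps the renewals frequent, and this yields an order above one.

**Theorem 4.5.** *Let the hypotheses of Theorem 4.1 hold with $\kappa>0$, and let Assumption 3 hold with $\nu=1$. If $G$ has finite rank $m$, then for every integer $N\ge1$,*

$$\liminf_{k\to\infty}\big|\log\|x_k-\bar x\|\big|^{1/k}\ge(N+1)^{1/(2m+N)} .$$

*Proof.* Let $l$ be a large renewal index. Then $y_l=x_l$, and (17) gives $\omega_l\le2c_0L\|F_l\|<\lambda_l$. The operator $T$ computed in this renewal is within $\omega_l$ of an operator of rank at most $m$. So $\sigma_{m+1}(T)<\lambda_l$ and $\dim U_l\le m$. Consecutive large renewal indices therefore differ by at most $m+1$.

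We also have $\varepsilon_l=O(l\|F_l\|)$. Estimate (21) with $m+N$ factors gives

$$\|F_{l+m+N}\|\le c\,l^N\|F_l\|^{N+1}$$

with $c$ independent of $l$. Fix $\xi\in(0,1)$. Since $\|F_l\|$ decays at least geometrically, $c\,l^N\le\|F_l\|^{-\xi}$ for large $l$.

There is a renewal index $l'$ with $l+m+N\le l'\le l+2m+N$, and by monotonicity $\|F_{l'}\|\le\|F_l\|^{N+1-\xi}$. Iterating this inequality and using monotonicity between the chosen indices, we obtain

$$\liminf_{k\to\infty}\big|\log\|F_k\|\big|^{1/k}\ge(N+1-\xi)^{1/(2m+N)} .$$

Let $\xi\to0$ and use (16). □

With $H_0=0$, the number $m$ is the rank of the Jacobian at the limit, which may be far smaller than the numbers of equations and unknowns. We do not claim that the order in Theorem 4.5 is optimal.
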